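# Interpolated Quantile Estimators: Asymptotic Normality by Secant Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one short proof of asymptotic normality for the quadratic, Huber and bisquare interpolated quantile estimators of Maanan, Dermoune, El Ghini and Ounaissi. The estimator is rounded to a grid of mesh $\varepsilon/\sqrt n$, and its first-order condition is divided by a secant slope of the empirical score. The slope at the $j$-th grid point has variance $o(1)/j^2$, so the convergence of $\sum j^{-2}$ controls all the slopes at once. The argument needs no empirical-process theory, no convexity lemma and no preliminary rate of convergence. It yields the asymptotic linear representation together with the limit law, and requires differentiability of the distribution function at one point only.

**Keywords:** quantile estimation, M-estimation, Huber loss, bisquare loss, linear representation.

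**MSC2020 subject classifications:** 62G20, 62G30, 62F35.

## 1 Introduction

Sample quantiles minimize the check loss (Koenker and Bassett, 1978), and adding a second loss pulls them toward a central location. Maanan et al. (2026) study this construction with a quadratic penalty, the penalty of Huber (1964), and the bisquare penalty of Beaton and Tukey (1974). Their main result, stated in their Theorems 1–3, is that the three estimators are asymptotically normal. Because the score is discontinuous, they derive a linear representation from the Glivenko–Cantelli and Donsker theorems, followed by a separate argument for the rate $n^{-1/2}$. The earlier treatment of the quadratic case by Maanan et al. (2025) also rests on asymptotic equicontinuity.

For convex criteria, lighter methods are known. Huber (1964) obtains the limit law by inverting the monotone score; Ferger (2025, Section 2) gives a general version. To reach the linear representation, one adds the comparison lemma of Ghosh (1971), or uses instead the two convexity lemmas of Hjort and Pollard (1993). These methods do not cover the bisquare score, which can fail to be monotone even locally (Remark 4).

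Non-monotone scores are usually handled through a uniform bound on the oscillation of the empirical score. Huber (1967, Lemma 3) proves such a bound by summing Chebyshev inequalities over cells whose sizes vary geometrically. Later accounts obtain it from entropy bounds (van der Vaart, 1998, Chapters 5 and 19).

Our approach avoids estimating any oscillation. The first-order condition passes from the estimator to its two neighbors on an equally spaced grid, with a deterministic error. On the grid, a sum of exact variances suffices. Several ingredients are borrowed:

- Dividing the estimating equation by a slope is the classical argument for smooth scores (Cramér, 1946).
- Normalizing increments by the distance to the target and summing second-moment bounds comes from Huber (1967), the closest predecessor.
- Ghosh (1971) uses the variance of a single increment, and Bickel (1975) combines grids with monotonicity.
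- Rounding an estimator is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). It ordinarily presupposes $\sqrt n$-consistency, which the summable weights $j^{-2}$ make unnecessary here.

The resulting proof has three advantages. First, its only probabilistic limit theorems are the law of large numbers and the central limit theorem for i.i.d. real variables. Second, one argument covers all three penalties and gives the rate, the linear representation and the limit law together. Third, it needs neither a continuous density nor an exact zero of the empirical score. The simplification we claim concerns this full result. If only the limit law for a convex penalty is wanted, the known inversion argument is already very short (Remark 2), and we do not claim to shorten it.

Section 2 sets out the common framework. Sections 3, 4 and 5 derive the quadratic, Huber and bisquare theorems, numbered as in Maanan et al. (2026). Appendix A contains the secant-slope argument.

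## 2 Interpolated quantile estimators

### 2.1 Definition and first-order condition

Let $Y,Y_1,Y_2,\dots$ be i.i.d. with continuous distribution function $F$. Fix $\tau\in(0,1)$, $h\ge0$ and $k>0$. Write $\psi_\tau(u)=\tau-\mathbf 1_{\{u<0\}}$ and $\rho_\tau(u)=u\psi_\tau(u)$. The penalty is $\rho(u)=\int_0^u\psi(t)\,dt$, where $\psi$ is one of

$$
\psi_Q(u)=u,\qquad
\psi_H(u)=\max\{-k,\min\{u,k\}\},\qquad
\psi_B(u)=u\Bigl(1-\frac{u^2}{k^2}\Bigr)^2\mathbf 1_{\{|u|\le k\}}.
$$

When $\psi=\psi_Q$, we assume $\mathbb E(Y^2)<\infty$.

All three functions are $1$-Lipschitz. For the bisquare, put $w=u^2/k^2$. Then $\psi_B'(u)=(1-w)(1-5w)\in[-\tfrac45,1]$ for $w\le1$, and $\psi_B'(u)=0$ otherwise.

The empirical criterion and the score are

$$
L_n(q)=\frac1n\sum_{i=1}^n\bigl[\rho_\tau(Y_i-q)+h\rho(Y_i-q)\bigr],
\qquad
\Psi(y,q)=\psi_\tau(y-q)+h\psi(y-q).
$$

Set

$$
M_n(q)=\frac1n\sum_{i=1}^n\Psi(Y_i,q),
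\qquad
M(q)=\mathbb E\,\Psi(Y,q)=\tau-F(q)+h\,\mathbb E\,\psi(Y-q).
$$

We call $q$ an *empirical root* if

$$
M_n(q+)\le 0\le M_n(q). \tag{1}
$$

The left and right derivatives of $L_n$ at $q$ are $-M_n(q)$ and $-M_n(q+)$, so every local minimizer of $L_n$ is an empirical root. Every exact zero of $M_n$ is one as well, because $M_n$ jumps only downward. Minimizers exist, since $L_n$ is continuous and tends to infinity with $|q|$. Estimators are understood to be measurable.

**Remark 1.** Maanan et al. (2026) start from the equation $M_n(\hat q)=0$. This equation may have no solution, for example when $h=0$ and $n\tau$ is not an integer. Condition (1) removes that difficulty.

**Proposition 1.**

(i) *If $\hat q$ is an empirical root and $a\le\hat q<b$, then*
$$M_n(a)\ge-h(b-a)\qquad\text{and}\qquad M_n(b)\le h(b-a).$$

(ii) *For any $q_0$, the function $v(q)=\operatorname{Var}\bigl(\Psi(Y,q)-\Psi(Y,q_0)\bigr)$ is bounded on $\mathbb R$ and tends to $0$ as $q\to q_0$.*

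*Proof.* (i) Since $\psi$ is $1$-Lipschitz, $q\mapsto M_n(q)-hq$ is nonincreasing. Hence $M_n(a)\ge M_n(\hat q)-h(\hat q-a)$ and $M_n(b)\le M_n(\hat q+)+h(b-\hat q)$. Now apply (1).

(ii) The increment is a sum of two terms. The first is, up to sign, the indicator of an event of probability $|F(q)-F(q_0)|$. The second is at most $h|q-q_0|$ in absolute value. Thus $v(q)\to0$. The second term is nonrandom for $\psi_Q$ and uniformly bounded for $\psi_H$ and $\psi_B$, so $v$ is bounded. ∎

### 2.2 Asymptotic linear representation

**Proposition 2.** *Suppose that $M(q_0)=0$ and that $A=-M'(q_0)$ exists and is nonzero. Let $\hat q$ be an empirical root with probability tending to one. If $\psi=\psi_B$, assume also that $\hat q\xrightarrow{p}q_0$. Then*

$$
\sqrt n(\hat q-q_0)=\frac1{A\sqrt n}\sum_{i=1}^n\Psi(Y_i,q_0)+o_p(1), \tag{2}
$$

*and $\sqrt n(\hat q-q_0)\xrightarrow{d}\mathcal N(0,B/A^2)$, where $B=\mathbb E[\Psi(Y,q_0)^2]$.*

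*Proof.* Representation (2) is proved in Appendix A. Its summands are i.i.d. with mean zero and finite variance $B$, so the central limit theorem gives the limit law. ∎

For each penalty, it remains only to compute $A$.

## 3 Quadratic interpolation

### 3.1 Interpolation equation

Take $\psi=\psi_Q$ and $m=\mathbb E(Y)$. The population criterion $\mathbb E\,L_n(q)$ is convex, with derivative $-M(q)=F(q)-\tau+h(q-m)$. Its minimizers are therefore the solutions $q_Q$ of

$$
F(q)+h(q-m)=\tau .
$$

### 3.2 Asymptotic normality

**Theorem 1.** *Suppose that $\mathbb E(Y^2)<\infty$ and that $F$ has a derivative $f(q_Q)$ at $q_Q$, with $f(q_Q)+h>0$. Then any minimizer $\hat q_Q$ of $L_n$ satisfies (2) with $q_0=q_Q$ and $A=f(q_Q)+h$, and*

$$
\sqrt n(\hat q_Q-q_Q)\xrightarrow{d}
\mathcal N\!\left(0,\;
\frac{\mathbb E\bigl[(\psi_\tau(Y-q_Q)+h(Y-q_Q))^2\bigr]}{(f(q_Q)+h)^2}\right).
$$

*Proof.* We have $M(q_Q)=0$ and $-M'(q_Q)=f(q_Q)+h>0$, and $\hat q_Q$ satisfies (1). Apply Proposition 2. ∎

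Theorem 1 of Maanan et al. (2026) is the case of a continuous density with $f(q_Q)>0$. At $h=0$ the variance is $\tau(1-\tau)/f(q_Q)^2$, that of the sample quantile.

**Remark 2.** For comparison, here is the inversion argument of Huber (1964), in the form used by Ferger (2025). Put $x=q_Q+t/\sqrt n$. The increment $\sqrt n(M_n(x)-M_n(q_Q))$ has mean tending to $-At$ and variance $v(x)\to0$. Hence $\sqrt nM_n(x)\xrightarrow{d}\mathcal N(-At,B)$, where $B>0$ because this score never vanishes. Since $M_n$ is nonincreasing,

$$
\mathbb P(M_n(x)<0)\le\mathbb P(\hat q_Q<x)\le\mathbb P(M_n(x)\le0),
$$

and the limit law follows. This argument does not by itself give (2), and the last display depends on monotonicity.

## 4 Huber interpolation

### 4.1 First-order condition

Take $\psi=\psi_H$, and let $q_H$ solve $M(q)=0$, that is,

$$
F(q)-h\,\mathbb E[\psi_H(Y-q)]=\tau .
$$

### 4.2 Asymptotic normality

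**Theorem 2.** *Suppose that $F$ has a derivative $f(q_H)$ at $q_H$ and that*

$$A_H=f(q_H)+h\,\mathbb P(|Y-q_H|\le k)>0.$$

*Then any minimizer $\hat q_H$ of $L_n$ satisfies (2) with $q_0=q_H$ and $A=A_H$, and*

$$
\sqrt n(\hat q_H-q_H)\xrightarrow{d}
\mathcal N\!\left(0,\;
\frac{\mathbb E\bigl[(\psi_\tau(Y-q_H)+h\psi_H(Y-q_H))^2\bigr]}{A_H^2}\right).
$$

*Proof.* The difference quotients of $q\mapsto\psi_H(Y-q)$ at $q_H$ are bounded by $1$. They converge to $-\mathbf 1_{\{|Y-q_H|\le k\}}$ outside the null event $\{|Y-q_H|=k\}$. Dominated convergence gives $-M'(q_H)=A_H$, and Proposition 2 applies. ∎

**Remark 3.** Maanan et al. (2026) assume a continuous density that is positive on the support of $Y$. The support is then both open and closed, so the density is positive everywhere and $A_H>0$. Their additional assumption $\mathbb E|Y|<\infty$ is not needed.

## 5 Bisquare interpolation

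### 5.1 First-order condition

Take $\psi=\psi_B$. The equation

$$
\tau-F(q)+h\,\mathbb E[\psi_B(Y-q)]=0
$$

may have several solutions. As in Maanan et al. (2026, Theorem 3), we select one solution $q_B$ and consider an empirical solution $\hat q_B$ converging to it in probability. We require only that $\hat q_B$ satisfy (1) with probability tending to one. This covers exact zeros of $M_n$ as well as local and global minimizers of $L_n$.

### 5.2 Asymptotic normality

**Theorem 3.** *Suppose that $F$ has a derivative $f(q_B)$ at $q_B$ and that*

$$A_B=f(q_B)+h\,\mathbb E[\psi_B'(Y-q_B)]\ne0.$$

*Then $\hat q_B$ satisfies (2) with $q_0=q_B$ and $A=A_B$, and*

$$
\sqrt n(\hat q_B-q_B)\xrightarrow{d}
\mathcal N\!\left(0,\;
\frac{\mathbb E\bigl[(\psi_\tau(Y-q_B)+h\psi_B(Y-q_B))^2\bigr]}{A_B^2}\right).
$$

*Proof.* The function $\psi_B$ is differentiable with $|\psi_B'|\le1$. Dominated convergence gives $-M'(q_B)=A_B$, and Proposition 2 applies. ∎

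Here $A_B$ is the constant in the explicit variance formula of Maanan et al. (2026). It may have either sign.

**Remark 4.** Restricting to a neighborhood of $q_B$ does not restore monotonicity. Let $Y$ have the standard normal density $\varphi$, and let $|q|>k+1$. Two integrations by parts give

$$
\mathbb E[\psi_B'(Y-q)]=\int_{-k}^k\Bigl(\rho(u)-\frac{k^2}{6}\Bigr)\varphi''(q+u)\,du<0 .
$$

For small $h>0$, the level $\tau=F(q)-h\,\mathbb E\,\psi_B(Y-q)$ lies in $(0,1)$, and we may take $q_B=q$, with $A_B>0$. By the law of large numbers, $M_n'(q_B)$ converges to a positive limit, while $M_n$ jumps downward at every observation. Thus, with probability tending to one, $L_n$ is convex on no neighborhood of $q_B$, although Theorem 3 applies.

## Appendix A. Proof of the linear representation

Translate the data so that $q_0=0$, and put $Z_n=\sqrt n\,M_n(0)$. Since $\mathbb E Z_n^2=B$, we have $Z_n=O_p(1)$. We must show that $A\sqrt n\,\hat q-Z_n\xrightarrow{p}0$.

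**Step 1: Consistency.** For $\psi_B$, consistency is a hypothesis. For $\psi_Q$ and $\psi_H$, both $M_n$ and $M$ are nonincreasing, so $A\neq0$ gives $M(-\eta)>0>M(\eta)$ for every $\eta>0$. By the law of large numbers, $M_n(-\eta)>0>M_n(\eta)$ with probability tending to one. On that event, (1) forces $|\hat q|\le\eta$.

**Step 2: Secant slopes.** For $x\ne0$, define

$$
S_n(x)=\frac{M_n(0)-M_n(x)}{x},
\qquad
s(x)=\mathbb E\,S_n(x)=-\frac{M(x)}{x},
$$

and set $S_n(0)=s(0)=A$. Then $s$ is continuous at $0$, and $\operatorname{Var}S_n(x)=v(x)/(nx^2)$ for $x\neq0$.

Fix $\varepsilon>0$ and let $\delta=\varepsilon/\sqrt n$. Bounding a supremum by a sum,

$$
\mathbb E\sup_{j\in\mathbb Z}\bigl|S_n(j\delta)-s(j\delta)\bigr|^2
\;\le\;\frac1{\varepsilon^2}\sum_{j\ne0}\frac{v(j\varepsilon/\sqrt n)}{j^2}
\;\longrightarrow\;0 . \tag{3}
$$

The limit follows from Proposition 1(ii) by dominated convergence, because $\sum j^{-2}<\infty$.

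**Step 3: Rounding.** Let $a=\delta\lfloor\hat q/\delta\rfloor$ and $b=a+\delta$, so that $a\le\hat q<b$. Both are grid points and tend to $0$ in probability. By (3) and the continuity of $s$ at $0$,

$$
S_n(a)\xrightarrow{p}A,\qquad S_n(b)\xrightarrow{p}A .
$$

Substitute $M_n(x)=M_n(0)-xS_n(x)$ into Proposition 1(i). With probability tending to one,

$$
S_n(a)\sqrt n\,a\le Z_n+h\varepsilon,
\qquad
S_n(b)\sqrt n\,b\ge Z_n-h\varepsilon .
$$

Multiply these inequalities by $A/S_n(a)$ and $A/S_n(b)$, respectively. Both factors tend to $1$ in probability, so they are positive with probability tending to one, whatever the sign of $A$. Since $Z_n=O_p(1)$,

$$
A\sqrt n\,a\le Z_n+h\varepsilon+o_p(1),
\qquad
A\sqrt n\,b\ge Z_n-h\varepsilon+o_p(1).
$$

Both $\sqrt n\,a$ and $\sqrt n\,b$ lie within $\varepsilon$ of $\sqrt n\,\hat q$. Therefore

$$
\bigl|A\sqrt n\,\hat q-Z_n\bigr|\le(h+|A|)\,\varepsilon+o_p(1).
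$$

The left side does not depend on $\varepsilon$, and $\varepsilon>0$ was arbitrary. This proves (2). ∎
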